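# The Minimax Concave Penalty for Bi-Level Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax concave penalty (MCP) is the least concave penalty that has a given selection threshold and leaves large coefficients unshrunk. Several penalties for bi-level selection are built from it and carry its name. We ask which bi-level penalty has its extremal property. Let the entry threshold of each variable decrease in any prescribed way as other variables enter the model. We show that a minimax concave penalty exists if and only if the squared thresholds obey a reciprocity law, and that it is then unique. It is a maximum of ordinary MCPs. For bi-level selection it differs from the composite, 1-norm and additive MCPs, has an explicit threshold operator, and has the oracle property under a restricted eigenvalue condition. For orthonormal and Gaussian designs with sparse groups, we determine the exact signal strength that any penalty of given concavity needs for the oracle property. The bi-level MCP attains this boundary, and composite penalties miss it by an unbounded factor.

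## 1. Introduction

Let a response vector $y\in\mathbb R^n$ follow the linear model
$$
y=X\beta+\varepsilon=\sum_{j=1}^J X_j\beta_j+\varepsilon, \tag{1.1}
$$
in which the $p=Jd$ columns of $X$ form $J$ disjoint groups of size $d$. The aim of bi-level selection is to identify both the nonzero groups and the nonzero coefficients inside them. We study estimators based on the criterion
$$
Q(\beta)=\frac1{2n}\|y-X\beta\|_2^2+P(\beta). \tag{1.2}
$$

For a single coefficient, Zhang (2010) derived the MCP,
$$
\rho(t;\lambda,\gamma)=\frac\gamma2\bigl\{\lambda^2-(\lambda-|t|/\gamma)_+^2\bigr\}, \tag{1.3}
$$
from an extremal problem. Among penalties that have slope $\lambda$ at zero and are constant beyond $\gamma\lambda$, it has the smallest maximum concavity. It therefore keeps (1.2) convex for the widest range of designs.

Bi-level penalties have instead been obtained by combining univariate ones. Huang et al. (2009) applied a bridge penalty to the $\ell_1$ norm of each group. Breheny and Huang (2009) composed two MCPs, and Breheny (2015) used an exponential outer penalty. Friedman, Hastie and Tibshirani (2010) added the LASSO to the group LASSO. In their review, Huang, Breheny and Ma (2012) also suggested the 1-norm group MCP and the additive MCP, which were later studied by Jiang and Huang (2015) and Liu et al. (2013). It does not seem to have been asked whether any of these is minimax concave, or whether Zhang's problem has a bi-level solution at all.

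We solve this problem in Section 2 for arbitrary systems of entry thresholds, including those arising from overlapping or nested groups. In Section 3, we show that the solution is also statistically optimal, with the exact constant, among all penalties of the same concavity.

The solution is related to known constructions. The MCP is a relaxation of the $\ell_0$ penalty (Soubies, Blanc-Féraud and Aubert, 2015; Dong, Chen and Linderoth, 2015), of the kind Carlsson (2019) calls a quadratic envelope. Obozinski and Bach (2012) and El Halabi, Bach and Cevher (2018) computed convex relaxations of a set function of the support plus a ridge term. Our penalty turns out to be the quadratic envelope of such a set function, and we do not claim that construction as new. The contributions here are the existence criterion, the extremal property, the uniqueness and the statistical theory. Other generalizations of the MCP subtract a smoothed norm from the norm itself (Shen, Suter and Tripp, 2019; Liu, Molstad and Chi, 2023).

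On the statistical side, Cai, Zhang and Zhou (2022) obtained optimal estimation rates for the sparse group LASSO. The closest selection result is that of Liu et al. (2025), who proved the oracle property of two-stage iterative hard thresholding under rate-optimal signal conditions. We compare with it after Corollary 3.1.

## 2. Minimax Concavity in Several Variables

### 2.1 Entry Thresholds

For $A\subseteq\{1,\dots,p\}$, let $\mathbb R^A$ be the set of vectors in $\mathbb R^p$ that vanish outside $A$, and let $\beta_A$ be the projection of $\beta$ on $\mathbb R^A$. Write $w(A)=\sum_{k\in A}w_k$ and $A+k=A\cup\{k\}$. Let $e_k$ be the $k$th unit vector.

A *penalty* is any function $P:\mathbb R^p\to\mathbb R$ with $P(0)=0$. Its *maximum concavity* $\kappa(P)$ is the least $\kappa\ge0$ for which $P+\kappa\|\cdot\|_2^2/2$ is convex. When $\kappa(P)$ is finite, the one-sided directional derivatives $\dot P(\beta;h)$ exist. Criterion (1.2) is strictly convex when the smallest eigenvalue of $\Sigma=X'X/n$ exceeds $\kappa(P)$.

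Grouping lets selected variables ease the entry of others. We describe this by a *threshold system*, a family of numbers $\lambda_k(A)\ge0$, $k\notin A$, such that
$$
\lambda_k(\emptyset)>0,\qquad \lambda_k(A)\ge\lambda_k(B)\quad\text{for }A\subseteq B .
$$
A penalty *respects* the system if
$$
\dot P(\beta;\pm e_k)\ge\lambda_k(A)\quad\text{whenever }\operatorname{supp}\beta=A\text{ and }k\notin A. \tag{2.1}
$$

We say that $P$ is *capped* at a vector $\beta$ with support $A$ if $\beta$ maximizes $P$ over $\mathbb R^A$. For a penalty that is nondecreasing in each $|\beta_k|$, this means that enlarging the nonzero coefficients costs nothing, which is Zhang's unbiasedness condition. Let $U(P)$ be the set of vectors at which $P$ is capped.

**Definition 2.1.** Fix a threshold system and $\gamma>0$. Let $\mathcal P_\gamma$ be the class of penalties that respect the system and have $\kappa(P)\le1/\gamma$. A penalty $P\in\mathcal P_\gamma$ is *minimax concave* if $U(P)\supseteq U(\tilde P)$ for every $\tilde P\in\mathcal P_\gamma$.

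No symmetry, separability or monotonicity is required of the penalties.

### 2.2 The Extremal Penalty

The threshold system is *reciprocal* if, for all $A$ and all distinct $k,l\notin A$,
$$
\lambda_k(A)^2-\lambda_k(A+l)^2=\lambda_l(A)^2-\lambda_l(A+k)^2. \tag{2.2}
$$
On the squared scale, $l$ then helps $k$ exactly as much as $k$ helps $l$. Equivalently, the sum $F(A)$ of the squared thresholds met when the members of $A$ enter one at a time does not depend on their order. Thus
$$
F(\emptyset)=0,\qquad F(A+k)-F(A)=\lambda_k(A)^2 ,
$$
and $F$ is nondecreasing and submodular. Let
$$
W=\{w\in[0,\infty)^p: w(B)\le F(B)\text{ for all }B\},
$$
and define
$$
P_F(\beta)=\max_{w\in W}\sum_{k=1}^p\rho\bigl(\beta_k;\sqrt{w_k},\gamma\bigr). \tag{2.3}
$$

**Theorem 2.1.** *A minimax concave penalty exists if and only if the threshold system is reciprocal. In that case it is unique and equals $P_F$. It is capped at a vector $\beta$ with support $A$ if and only if*
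$$
\|\beta_B\|_2^2\ge\gamma^2\{F(A)-F(A\setminus B)\}\quad\text{for all }B\subseteq A. \tag{2.4}
$$

All proofs are in the Appendix. The theorem can also be read in Zhang's form: among the penalties that respect the thresholds and are capped on the set (2.4), the least maximum concavity is $1/\gamma$, and only $P_F$ attains it.

### 2.3 The Bi-Level MCP

For disjoint groups, (2.2) holds whenever a variable's threshold depends only on the number of selected members of its group. In the simplest case there are two thresholds $\lambda_1\ge\lambda_2$. A variable faces $\lambda_1$ if no member of its group is in the model, and $\lambda_2$ otherwise. Then (2.3) becomes a sum over groups, with $j$th term
$$
\max\Bigl\{\sum_{k=1}^d\rho(\beta_{jk};t_k,\gamma):\ t_k\ge\lambda_2,\ \sum_{k=1}^d(t_k^2-\lambda_2^2)=\lambda_1^2-\lambda_2^2\Bigr\}. \tag{2.5}
$$
We call this the *bi-level MCP*. It is the ordinary MCP when $\lambda_2=\lambda_1$, and the 2-norm group MCP $\rho(\|\beta_j\|_2;\lambda_1,\gamma)$ when $\lambda_2=0$.

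Let $m_j$ be the number of nonzero coefficients in group $j$. Condition (2.4) says that every nonzero coefficient and every nonzero group satisfy
$$
|\beta_{jk}|\ge\gamma\lambda_2,\qquad \|\beta_j\|_2\ge\gamma\sqrt{\lambda_1^2+(m_j-1)\lambda_2^2}. \tag{2.6}
$$
The members of a group can therefore pay for the larger threshold jointly.

### 2.4 Composite and Additive Penalties

By a *composite penalty* we mean $\sum_j\rho_O\bigl(\sum_k\rho_I(|\beta_{jk}|)\bigr)$, where $\rho_O$ and $\rho_I$ are nondecreasing, vanish at zero and have finite right derivatives there. This covers the composite MCP, the 1-norm group MCP and SCAD, and the group exponential LASSO. The group bridge needs no separate treatment, because its maximum concavity is infinite. The *additive MCP* is
$$
\sum_{j,k}\rho(\beta_{jk};\mu_1,\gamma_1)+\sum_j\rho(\|\beta_j\|_2;\mu_2,\gamma_2).
$$

**Proposition 2.1.** *Let $d\ge2$ and $\lambda_1>\lambda_2>0$. Suppose that $P$ respects these thresholds and is capped on the set (2.6).*

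*(a) If $P$ is composite, then $\gamma\kappa(P)\ge\lambda_1\{\lambda_2^2+(\lambda_1^2-\lambda_2^2)/d\}^{-1/2}$.*

*(b) If $P$ is an additive MCP, then $\gamma\kappa(P)\ge2-\lambda_2/\lambda_1$.*

Both bounds exceed one, and the first is of order $\min(\sqrt d,\lambda_1/\lambda_2)$. There is a structural reason for (a). With a concave outer function, a composite penalty is a minimum of separable functions, and taking minima can add concavity. The bi-level MCP is a maximum of separable functions, and taking maxima cannot.

### 2.5 Computation

The single-group problem with an orthonormal design has an explicit solution.

**Proposition 2.2.** *Let $\gamma>1$ and $\lambda_1>\lambda_2>0$, and let $\hat b$ minimize $\|z-b\|_2^2/2+P_F(b)$ for one group. If $\sum_k(z_k^2-\lambda_2^2)_+\le\lambda_1^2-\lambda_2^2$, then $\hat b=0$. Otherwise, let $\theta\in(0,1)$ solve $\sum_k(\theta^2z_k^2-\lambda_2^2)_+=\lambda_1^2-\lambda_2^2$, and put $t_k=\max(\lambda_2,\theta|z_k|)$. Then*
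$$
\hat b_k=\operatorname{sgn}(z_k)\min\Bigl\{|z_k|,\ \frac{\gamma}{\gamma-1}(|z_k|-t_k)_+\Bigr\}. \tag{2.7}
$$

The value of $\theta$ is found by sorting. Since $\alpha\rho(t;\lambda,\gamma)=\rho(t;\alpha\lambda,\gamma/\alpha)$, the same formula gives proximal gradient steps for a general design, and the groups need not be orthonormalized.

When $Q$ is not convex, we use the local convex approximation that Feng and Zhang (2019) developed for sorted penalties. Let $\Omega(\beta)=\max_{w\in W}\sum_k\sqrt{w_k}|\beta_k|$. This is the norm of Obozinski and Bach (2012), and the limit of $P_F$ as $\gamma\to\infty$. Let $\beta^{(0)}$ minimize (1.2) with $P=\Omega$. Then, with $P=P_F$, choose
$$
\beta^{(t+1)}\in\operatorname*{argmin}_\beta\Bigl\{Q(\beta)+\frac1{2\gamma}\|\beta-\beta^{(t)}\|_2^2\Bigr\}. \tag{2.8}
$$
Each of these problems is convex for every design.

## 3. Oracle Property of the Bi-Level MCP

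Let $\beta^o$ be the true coefficient vector and $A$ its support. Let $\hat\beta^o$ be the least squares estimator over $\mathbb R^A$, and put $u=X'(y-X\hat\beta^o)/n$, which vanishes on $A$.

Our first result is deterministic and holds for every reciprocal system. Define
$$
K_A=\{v\in\mathbb R^{A^c}:\|v_B\|_2^2\le F(A\cup B)-F(A)\text{ for all }B\subseteq A^c\}
$$
and $\Omega_A(h)=\max_{v\in K_A}v'h$. A *base* of $A$ is a vector $w\in W\cap\mathbb R^A$ with $w(A)=F(A)$. For $\beta\in\mathbb R^A$, let
$$
\Delta_A(\beta)=\min\bigl\{\|(\gamma\sqrt w-|\beta|)_+\|_2: w\text{ is a base of }A\bigr\},
$$
with operations taken coordinatewise. This quantity is at most $\gamma\sqrt{F(A)}$, and by Lemma A.1 it vanishes exactly when (2.4) holds.

Fix $0<\eta<1$ and $c_*>1/\gamma$, and put $q=1/(\gamma c_*)$. We use the restricted eigenvalue condition
$$
h'\Sigma h\ge c_*\|h\|_2^2\quad\text{whenever}\quad \eta(1-q)\,\Omega_A(h)\le\sqrt{F(A)}\,\|h\|_2. \tag{3.1}
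$$

**Theorem 3.1.** *Let $P=P_F$. Suppose that (3.1) holds and $u\in(1-\eta)K_A$. Then for all $t\ge0$,*
$$
\|\beta^{(t)}-\hat\beta^o\|_2\le\frac{\Delta_A(\hat\beta^o)}{\gamma c_*-1}+q^t\frac{\sqrt{F(A)}}{c_*}. \tag{3.2}
$$
*If $\Delta_A(\hat\beta^o)=0$, then $\hat\beta^o$ is a strict local minimizer of $Q$ and is the limit of the iterates. If the smallest eigenvalue of $\Sigma$ is at least $c_*$, then the unique minimizer of $Q$ satisfies (3.2) without the last term.*

For the rest of this section, $P_F$ is the bi-level MCP, $\varepsilon\sim N(0,\sigma^2I_n)$, and at most $s$ groups are nonzero, where $1\le s\le J$. For $\tau>0$ and $0<\delta<1$, take
$$
\lambda_1^2=\frac{2\tau^2}{(1-\eta)^3}\log\frac{Jd}{\delta\sqrt\eta},\qquad
\lambda_2^2=\frac{2\tau^2}{(1-\eta)^3}\log\frac{sd}{\delta\sqrt\eta}. \tag{3.3}
$$

**Corollary 3.1.** *Let $X$ be fixed, let $c^*$ bound the eigenvalues of every $X_j'X_j/n$, and take $\tau^2=c^*\sigma^2/n$. Suppose that (3.1) holds, and that the nonzero coefficients and groups of $\beta^o$ satisfy*
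$$
\begin{aligned}
|\beta^o_{jk}|&\ge\gamma\lambda_2+\sigma\sqrt{2\log(|A|/\delta)/(nc_*)},\\
\|\beta^o_j\|_2&\ge\gamma\sqrt{\lambda_1^2+(m_j-1)\lambda_2^2}+\sigma\sqrt{2\log(s/\delta)/(nc_*)}.
\end{aligned} \tag{3.4}
$$
*Then, with probability at least $1-4\delta$, the oracle estimator is a strict local minimizer of $Q$ and the iterates converge to it geometrically.*

Liu et al. (2025) work under a restricted isometry condition, and their algorithm takes as input a bound $s_0$ on the average sparsity within groups. They require the squared nonzero coefficients to be at least of order $\sigma^2\{\log(sd)+s_0^{-1}\log J\}/n$, and the squared group norms to be $s_0$ times as large. For fixed $\gamma,\delta,\eta,c_*$ and $c^*$, these requirements imply (3.4) up to constants. The converse fails, because the first line of (3.4) does not involve $J$. The tuning (3.3) also does not use $s_0$.

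We next show that the shape and the constant of the region (2.6) cannot be improved by any penalty. Given $b\in(0,\infty)^m$, let $\mathcal B(b)$ consist of the vectors with at most $s$ nonzero groups, each having exactly $m$ nonzero entries whose absolute values, in some order, are at least $b_1,\dots,b_m$. This class contains the zero vector. Define
$$
R(b)=\frac{\sqrt n}{\sigma}\min\Bigl\{\frac{\min_kb_k}{\sqrt{2\log d}},\ \frac{\|b\|_2}{\sqrt{2\log(Jd^m)}}\Bigr\}.
$$
We fix $\gamma>1$ and let the other quantities vary with $n$, subject to
$$
J\to\infty,\qquad \log(2sm)=o(\log d). \tag{3.5}
$$

**Theorem 3.2.** *Assume (3.5). Suppose either that $\Sigma=I_p$, or that $X$ has independent $N(0,1)$ entries, is independent of $\varepsilon$, and $s\log(Jd^m)=o(n)$.*

*(a) Suppose that $\liminf R(b)>\gamma$. Use (3.3) with $\tau^2=(1+\eta)\sigma^2/n$, $\delta=1/\log d$ and a sufficiently small fixed $\eta$. Then, with probability tending to one uniformly over $\mathcal B(b)$, the oracle estimator is a strict local minimizer of $Q$ and is the limit of the iterates. When $\Sigma=I_p$, it is then the unique global minimizer.*

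*(b) Suppose that $\limsup R(b)<\gamma$. Then every sequence of nonrandom penalties with $\kappa(P)\le1/\gamma$ satisfies*
$$
\limsup_{n\to\infty}\ \inf_{\beta^o\in\mathcal B(b)}\Pr\bigl(\hat\beta^o\text{ is a local minimizer of }Q\bigr)\le\tfrac12. \tag{3.6}
$$

*(c) For nonrandom composite penalties with $\kappa(P)\le1/\gamma$, (3.6) also holds whenever*
$$
\limsup\frac{\sqrt n\,\|b\|_\infty}{\sigma\sqrt{2\log(Jd)}}<\gamma .
$$

Suppose, for example, that all entries of $b$ equal $a$. The boundary attained by the bi-level MCP is then
$$
a=\gamma\sigma\sqrt{2(\log d+m^{-1}\log J)/n},
$$
and it is attained without knowledge of $m$. A composite penalty of the same concavity needs
$$
a\ge(1-o(1))\,\gamma\sigma\sqrt{2(\log d+\log J)/n},
$$
which is the level required by the ordinary MCP with the groups ignored. The ratio of the two levels tends to infinity when $m\to\infty$ and $\log J/\log d\to\infty$.

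## 4. Discussion

### 4.1 Overlapping Groups

Theorem 2.1 separates two natural ways of treating overlap. In the first, each group $G$ has a charge $\mu_G>0$, and $\lambda_k(A)^2$ is the total charge of the groups that contain $k$ and do not meet $A$. This system is reciprocal, with $F(A)=\sum_{G:\,G\cap A\ne\emptyset}\mu_G$. Its minimax concave penalty has concavity $1/\gamma$ however much the groups overlap, and Theorem 3.1 applies to it.

In the second, a variable's threshold drops from $\lambda_1$ to $\lambda_2<\lambda_1$ as soon as any group containing it meets $A$. For the groups $\{1,2\}$ and $\{2,3\}$, equation (2.2) fails at $A=\{1\}$, $k=2$, $l=3$. This rule therefore has no minimax concave penalty.

### 4.2 Remaining Questions

Our tuning uses $\sigma$ and an upper bound on the number of nonzero groups, and the lower bounds concern penalties fixed in advance. Tuning by cross-validation is not covered. Corollary 3.1 allows any sparsity compatible with (3.1), but we have found the exact constant only under (3.5). When $p>n$, the positive results concern the iterates (2.8), and we have not shown that their limit is the global minimizer. A numerical comparison with existing bi-level methods also remains to be made.

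## Appendix

For a penalty with $\kappa=\kappa(P)<\infty$, let $\partial P(\beta)$ be the set of $g$ such that $\dot P(\beta;h)\ge g'h$ for all $h$. By convexity of $P+\kappa\|\cdot\|_2^2/2$, this set is nonempty, and $g$ belongs to it if and only if
$$
P(\beta+h)\ge P(\beta)+g'h-\kappa\|h\|_2^2/2\quad\text{for all }h. \tag{A.1}
$$
The same equivalence holds with any larger value of $\kappa$. Adding two such inequalities gives
$$
(g-\tilde g)'(\beta-\tilde\beta)\ge-\kappa\|\beta-\tilde\beta\|_2^2,\qquad g\in\partial P(\beta),\ \tilde g\in\partial P(\tilde\beta). \tag{A.2}
$$
In particular, if some $g\in\partial P(\beta)$ vanishes on the support of $\beta$, then
$$
v'\beta\le\kappa\|\beta\|_2^2\quad\text{for all }v\in\partial P(0). \tag{A.3}
$$
This applies in two situations. If $P$ is capped at $\beta$, every element of $\partial P(\beta)$ vanishes on the support of $\beta$. If $\hat\beta^o$ is a local minimizer of $Q$, then $u\in\partial P(\hat\beta^o)$.

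We use two theorems of Edmonds (1970) for a nondecreasing submodular $F$ with $F(\emptyset)=0$.

- **(E1)** For $a\in[0,\infty)^p$, we have $\max_{w\in W}w'a=\int_0^\infty F(\{k:a_k>t\})\,dt$.
- **(E2)** For nonnegative $x\in\mathbb R^A$, every maximal element of $\{w\in W:w\le x\}$ satisfies $w(A)=\min_{B\subseteq A}\{F(A\setminus B)+x(B)\}$.

Taking $x$ large in (E2) shows that every $w\in W\cap\mathbb R^A$ is dominated by a base of $A$.

**Lemma A.1.** *For $\beta\in\mathbb R^A$,*
$$
P_F(\beta)=\frac\gamma2F(A)-\frac1{2\gamma}\Delta_A(\beta)^2, \tag{A.4}
$$
*and $\Delta_A(\beta)=0$ if and only if (2.4) holds. Moreover, $\kappa(P_F)\le1/\gamma$, and there are vectors $g,g_0\in\mathbb R^A$ such that*
$$
\|g\|_2\le\Delta_A(\beta)/\gamma,\quad g+K_A\subseteq\partial P_F(\beta),\qquad
\|g_0\|_2\le\sqrt{F(A)},\quad g_0+K_A\subseteq\partial\Omega(\beta).
$$

*Proof.* The function $\rho(t;\lambda,\gamma)$ vanishes at $t=0$ and is nondecreasing in $\lambda$. The maximum in (2.3) is therefore attained at a base $w$ of $A$, and (1.3) gives (A.4). Next, $\Delta_A(\beta)=0$ if and only if $x=(\beta_k^2/\gamma^2)_k$ dominates a base of $A$. By (E2), this is equivalent to (2.4).

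Each sum in (2.3) becomes convex on adding $\|\beta\|_2^2/(2\gamma)$, and hence so does their maximum.

Let $v\in K_A$ and $\bar w_k=w_k+v_k^2$. For every set $C$, submodularity gives
$$
\bar w(C)\le F(C\cap A)+F(C\cup A)-F(A)\le F(C),
$$
so $\bar w\in W$. The sum in (2.3) with weights $\bar w$ lies below $P_F$ and agrees with it at $\beta$. This sum satisfies (A.1) at $\beta$ with $\kappa=1/\gamma$ and the vector $g+v$, where
$$
g_k=\operatorname{sgn}(\beta_k)\bigl(\sqrt{w_k}-|\beta_k|/\gamma\bigr)_+ .
$$
Hence $g+v\in\partial P_F(\beta)$. Since $w$ also attains the minimum defining $\Delta_A(\beta)$, we have $\|g\|_2\le\Delta_A(\beta)/\gamma$. The same argument applies to $\Omega$, with $g_{0k}=\operatorname{sgn}(\beta_k)\sqrt{w_k}$ for a base $w$ that attains $\Omega(\beta)$. ∎

**Proof of Theorem 2.1.** For $P\in\mathcal P_\gamma$, let $c(A)=\sup_{\mathbb R^A}P$. If $b\in\mathbb R^A$ and $k\notin A$, then $\dot P(b;e_k)\ge\lambda_k(A)$, because the thresholds are nonincreasing in $A$. So $P(b+te_k)\ge P(b)+\lambda_k(A)t-t^2/(2\gamma)$ for $t\ge0$, and in particular
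$$
P\bigl(b+\gamma\lambda_k(A)e_k\bigr)\ge P(b)+\gamma\lambda_k(A)^2/2. \tag{A.5}
$$
If $\beta\in U(P)$ has support $A$, then (A.1) gives
$$
P(b)\ge c(A)-\|b-\beta\|_2^2/(2\gamma)\quad\text{for all }b\in\mathbb R^A. \tag{A.6}
$$

*Existence.* Suppose the system is reciprocal. Since $\pm\lambda_k(A)e_k\in K_A$, Lemma A.1 shows that $P_F\in\mathcal P_\gamma$ and that $U(P_F)$ is described by (2.4).

Now let $P\in\mathcal P_\gamma$, let $\beta\in U(P)$ have support $A$, and let $B\subseteq A$. Start at $\beta_{A\setminus B}$ and add the members of $B$ one at a time by (A.5). Then apply (A.6). This gives
$$
c(A)\ge P(\beta_{A\setminus B})+\frac\gamma2\{F(A)-F(A\setminus B)\}
\ge c(A)-\frac{\|\beta_B\|_2^2}{2\gamma}+\frac\gamma2\{F(A)-F(A\setminus B)\}.
$$
As $c(A)=P(\beta)$ is finite, (2.4) follows. Thus $U(P)\subseteq U(P_F)$.

*Uniqueness.* Let $P\in\mathcal P_\gamma$ satisfy $U(P)=U(P_F)$. For each $k\in A$, some base of $A$ dominates $F(\{k\})e_k$. Averaging these gives a base $w$ that is positive on $A$. The bases form a convex set, so the positive ones are dense in it. The vector $\gamma\sqrt w$ lies in $U(P)$, and (A.6) at $b=0$ gives $c(A)\le\gamma F(A)/2$. Repeated use of (A.5) gives the reverse inequality. Hence
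$$
c(A)=\gamma F(A)/2\quad\text{for all }A. \tag{A.7}
$$

Fix $b\in\mathbb R^p$ and a positive base $w$ of $V=\{1,\dots,p\}$. Choose $\beta$ with $|\beta_k|=\max(|b_k|,\gamma\sqrt{w_k})$ and $\beta_kb_k\ge0$. Then $\beta\in U(P)$, so
$$
P(b)\ge\frac\gamma2F(V)-\frac1{2\gamma}\|(\gamma\sqrt w-|b|)_+\|_2^2 .
$$
Taking the supremum over $w$ and using (A.4), we obtain $P(b)\ge P_F(b)$.

For the opposite inequality, take $a\in(0,1]^p$. Let $T$ be uniform on $(0,1)$, let $C=\{k:a_k>T\}$, and put $\tilde b_k=b_k1\{k\in C\}/a_k$. Then $E\tilde b=b$, and $P(\tilde b)\le\gamma F(C)/2$ by (A.7). Jensen's inequality for $P+\|\cdot\|_2^2/(2\gamma)$, together with (E1), yields
$$
P(b)\le\max_{w\in W}\sum_k\Bigl\{\frac{b_k^2}{2\gamma}\Bigl(\frac1{a_k}-1\Bigr)+\frac\gamma2w_ka_k\Bigr\}.
$$
The sum is continuous, convex in $a$ and affine in $w$, and $W$ is compact and convex. By the minimax theorem (Sion, 1958), the infimum over $a$ may be taken inside the maximum. The infimum of the $k$th term over $(0,1]$ is $\rho(b_k;\sqrt{w_k},\gamma)$. Therefore $P(b)\le P_F(b)$.

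*Necessity of reciprocity.* Let $P$ be minimax concave for an arbitrary threshold system. Fix $A$ and $k\notin A$, put $M=\max_l\lambda_l(\emptyset)^2$, and define
$$
F^*(B)=M|B\setminus\{k\}|+M\sum_{l\in A}1\{B\cap\{k,l\}\ne\emptyset\}+\lambda_k(A)^2\,1\{k\in B\}.
$$
The increment of $F^*$ on adding any $l\ne k$ is at least $M$. The increment on adding $k$ to $B$ is $M|A\setminus B|+\lambda_k(A)^2$, which is at least $\lambda_k(B)^2$. All increments are nonincreasing in $B$. So $F^*$ comes from a reciprocal system that dominates the given one, and $P_{F^*}\in\mathcal P_\gamma$.

Let $\beta$ have support $A+k$, with $\beta_k=t>\gamma\lambda_k(A)$ and with sufficiently large entries on $A$. By (2.4), $\beta\in U(P_{F^*})\subseteq U(P)$. Hence $c(A+k)$ is finite, and (A.6) at $b=\beta_A$ gives $c(A+k)\le c(A)+t^2/(2\gamma)$. Let $t\downarrow\gamma\lambda_k(A)$ and compare with (A.5). We obtain
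$$
c(A+k)-c(A)=\gamma\lambda_k(A)^2/2 .
$$
This holds for all $A$ and $k\notin A$, which implies (2.2). ∎

**Proof of Proposition 2.1.** We may assume that $\kappa(P)<\infty$.

(a) A composite penalty has $\dot P(0;h)=\lambda\|h\|_1$, where $\lambda$ is the product of the two right derivatives at zero. Thus $\partial P(0)=[-\lambda,\lambda]^p$, and $\lambda\ge\lambda_1$. Let $\beta$ be supported on one group, with all $d$ entries equal to $a=\gamma\{\lambda_2^2+(\lambda_1^2-\lambda_2^2)/d\}^{1/2}$. This vector satisfies (2.6), so (A.3) gives $\lambda_1\le\kappa(P)a$.

(b) Condition (2.1) gives $\mu_1\ge\lambda_2$ and $\mu_1+\mu_2\ge\lambda_1$. Take two coordinates of one group. Since $P$ is capped at $\gamma\lambda_1e_1$ and at $\gamma\lambda_1e_1+\gamma\lambda_2e_2$, we have $\gamma_2\mu_2\le\gamma\lambda_1$ and $\gamma_1\mu_1\le\gamma\lambda_2$. The second derivative along an axis near zero now gives
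$$
\gamma\kappa(P)\ge\frac\gamma{\gamma_1}+\frac{\gamma}{\gamma_2}1\{\mu_2>0\}\ge\frac{\mu_1}{\lambda_2}+\frac{\mu_2}{\lambda_1}\ge2-\frac{\lambda_2}{\lambda_1}.
$$
This proves (b). ∎

**Proof of Proposition 2.2.** The criterion is strictly convex. In the first case $z\in K_\emptyset\subseteq\partial P_F(0)$, so the minimizer is zero.

In the second case the $t_k$ are feasible in (2.5). The vector (2.7) is the univariate MCP solution with thresholds $t_k$, so it minimizes a lower bound for the criterion. It suffices to show that these $t_k$ attain the maximum in (2.5) at that vector. The function $w\mapsto\rho(\hat b_k;\sqrt w,\gamma)$ is concave, and its derivative at $t_k^2$ is
$$
\frac\gamma2\min\Bigl\{1,\frac{|\hat b_k|}{\gamma t_k}\Bigr\}=\frac\gamma2\min\Bigl\{1,\frac{(|z_k|/t_k-1)_+}{\gamma-1}\Bigr\}.
$$
We have $|z_k|/t_k\le1/\theta$, with equality whenever $t_k>\lambda_2$. So the derivative is largest at every coordinate with $t_k>\lambda_2$. This is the optimality condition for a concave maximization over the simplex in (2.5). ∎

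**Proof of Theorem 3.1.** Put $r=\sqrt{F(A)}$, $\Delta=\Delta_A(\hat\beta^o)$ and $h_t=\beta^{(t)}-\hat\beta^o$. Take $g$ and $g_0$ from Lemma A.1 at $\hat\beta^o$. For every $v\in K_A$, convexity of $K_A$ gives $u+\eta v\in K_A$. Hence
$$
g+u+\eta v\in\partial P_F(\hat\beta^o),\qquad g_0+u+\eta v\in\partial\Omega(\hat\beta^o).
$$
The optimality conditions for the iterates are
$$
u-\Sigma h_0\in\partial\Omega(\beta^{(0)}),\qquad u-\Sigma h_{t+1}-(h_{t+1}-h_t)/\gamma\in\partial P_F(\beta^{(t+1)}).
$$
Apply (A.2), with $\kappa=0$ and $\kappa=1/\gamma$ respectively, and maximize over $v$. This gives
$$
\begin{aligned}
h_0'\Sigma h_0+\eta\Omega_A(h_0)&\le r\|h_0\|_2,\\
h_{t+1}'\Sigma h_{t+1}+\eta\Omega_A(h_{t+1})&\le\gamma^{-1}(\|h_t\|_2+\Delta)\|h_{t+1}\|_2 .
\end{aligned}
$$
By the first line, (3.1) applies to $h_0$, and $\|h_0\|_2\le r/c_*$.

Suppose that $\|h_t\|_2\le r/\{c_*(1-q)\}$. Since $\Delta\le\gamma r$, we have $\gamma^{-1}(\|h_t\|_2+\Delta)\le r/(1-q)$. Thus (3.1) applies to $h_{t+1}$, and
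$$
\|h_{t+1}\|_2\le q(\|h_t\|_2+\Delta)\le r/\{c_*(1-q)\}.
$$
By induction this holds for all $t$, and (3.2) follows.

If $\Delta=0$, then $g=0$, and (A.1) gives
$$
Q(\hat\beta^o+h)-Q(\hat\beta^o)\ge\tfrac12h'\Sigma h+\eta\Omega_A(h)-\|h\|_2^2/(2\gamma).
$$
The right side is positive for every nonzero $h$ in the cone of (3.1). Outside that cone, $\Omega_A(h)$ is at least a fixed positive multiple of $\|h\|_2$. This follows from the definition of the cone if $A\ne\emptyset$, and from $\Omega_\emptyset=\Omega$ being a norm otherwise. So the right side is positive for all small $h\ne0$.

Finally, if the smallest eigenvalue of $\Sigma$ is at least $c_*$, then $Q$ is strongly convex with modulus $c_*-1/\gamma$ and has $g$ as a subgradient at $\hat\beta^o$. Its minimizer is therefore within $\|g\|_2/(c_*-1/\gamma)\le\Delta/(\gamma c_*-1)$ of $\hat\beta^o$. ∎

**Lemma A.2.** *Let the thresholds be (3.3), and let $A$ meet at most $s$ groups. Let $v\in\mathbb R^{A^c}$ be a centered Gaussian vector whose covariance matrix on each group has eigenvalues at most $\tau^2$. Then $\Pr\{v\notin(1-\eta)K_A\}\le3\delta$.*

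*Proof.* Membership of $v$ in $(1-\eta)K_A$ amounts to two sets of constraints. In the groups that meet $A$, we need $|v_k|\le(1-\eta)\lambda_2$. For each nonempty subset $B$ of any other group, we need
$$
\|v_B\|_2^2\le(1-\eta)^2\{\lambda_1^2+(|B|-1)\lambda_2^2\}.
$$
The variable $\|v_B\|_2^2/\tau^2$ is stochastically at most $\chi^2_{|B|}$, and Chernoff's bound gives $\Pr(\chi_i^2>x)\le\eta^{-i/2}e^{-(1-\eta)x/2}$. The probability that some constraint fails is therefore at most
$$
sd\cdot\frac\delta{sd}+J\sum_{i=1}^d\binom di\frac\delta{Jd}\Bigl(\frac\delta{sd}\Bigr)^{i-1}\le\delta+\delta\sum_{i\ge1}\frac1{i!}\le3\delta,
$$
as claimed. ∎

**Proof of Corollary 3.1.** Lemma A.2 applies to $u$. By (3.1), the covariance matrix of $\hat\beta^o$ has eigenvalues at most $\sigma^2/(nc_*)$. Also,
$$
|\hat\beta^o_{jk}|\ge\operatorname{sgn}(\beta^o_{jk})\hat\beta^o_{jk},\qquad
\|\hat\beta_j^o\|_2\ge(\beta_j^o)'\hat\beta_j^o/\|\beta_j^o\|_2 .
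$$
Apply the bound $\Pr\{N(0,1)>x\}\le e^{-x^2/2}/2$ to these linear functions of $\hat\beta^o$. Under (3.4), with probability at least $1-\delta$, the vector $\hat\beta^o$ has support $A$ and satisfies (2.6). Theorem 3.1 completes the proof. ∎

**Proof of Theorem 3.2.** Put $\nu=\sigma/\sqrt n$. In the Gaussian design, conditionally on $\varepsilon$ and the columns in $A$, the entries of $u$ on $A^c$ are independent centered normal variables. Their common variance is $\|y-X\hat\beta^o\|_2^2/n^2=(1+o_P(1))\nu^2$. Since $|A|=o(n)$, the eigenvalues of the block of $\Sigma$ indexed by $A$ tend to one in probability. So in both designs, uniformly over $\mathcal B(b)$,
$$
u=(1+o_P(1))\,\nu\,\xi_{A^c},\qquad \|\hat\beta^o-\beta^o\|_\infty=o_P\bigl(\nu\sqrt{\log d}\bigr). \tag{A.8}
$$
Here $\xi$ is a standard normal vector, the factor $1+o_P(1)$ is a scalar, and the second statement uses (3.5).

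(a) Lemma A.2, applied to $\tau\xi_{A^c}$, shows with (A.8) that $u\in(1-\eta)K_A$ with probability tending to one. Let $C_\eta=(1+\eta)/(1-\eta)^3$. By (3.5),
$$
\lambda_2^2\sim2C_\eta\nu^2\log d,\qquad \lambda_1^2+(m-1)\lambda_2^2\sim2C_\eta\nu^2\log(Jd^m).
$$
Choose $\eta$ so that $\gamma\sqrt{C_\eta}<\liminf R(b)$. By (A.8), $\hat\beta^o$ then has support $A$ and satisfies (2.6) with probability tending to one.

It remains to verify (3.1) for a fixed $c_*\in(1/\gamma,1)$. This is immediate if $\Sigma=I_p$ or $A=\emptyset$. Otherwise, let $H$ be the set of unit vectors in the cone of (3.1), and let $Z=\max_{h\in H}\xi'h$. By Gordon (1988), for every $x>0$,
$$
\Pr\Bigl(\min_{h\in H}\|Xh\|_2\ge\sqrt{n-1}-EZ-x\Bigr)\ge1-e^{-x^2/2}.
$$
On the event $\tau\xi_{A^c}\in K_A$, whose probability tends to one,
$$
Z\le\|\xi_A\|_2+\frac{\sqrt{F(A)}}{\tau\eta(1-q)} .
$$
The median of $Z$ is thus $O\bigl(\sqrt{s\log(Jd^m)}\bigr)=o(\sqrt n)$. As a 1-Lipschitz function of $\xi$, $Z$ has variance at most one, so $EZ=o(\sqrt n)$. Hence (3.1) holds with probability tending to one, and Theorem 3.1 gives (a).

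(b) Let $b_1$ be the smallest entry of $b$. By passing to subsequences, it suffices to treat the following two cases for a fixed $0<\epsilon<1$. A *placement* is an injective map $\pi$ from $\{1,\dots,m\}$ into the coordinates of one group. It determines the vector in $\mathcal B(b)$ that has entry $b_i$ at $\pi(i)$ and is zero elsewhere.

*Case 1: $b_1\le(1-\epsilon)\gamma\nu\sqrt{2\log d}$.* Increasing $b_1$ only shrinks $\mathcal B(b)$, so assume equality. Draw $\beta^o$ from a uniformly random placement $\pi$ in the first group. Let $k=\pi(1)$, and let $l$ maximize $u_l$ over the zero coordinates of $\beta^o$ in that group.

Exchange the roles of $k$ and $l$ in the placement and in the data. For the data, exchange these entries of $X'y/n$ when $\Sigma=I_p$, and these columns of $X$ in the Gaussian design. On each event $\{k=i,\ l=i'\}$ this operation is a fixed transposition, which maps the event onto $\{k=i',\ l=i\}$. It therefore preserves the joint distribution. It exchanges entries $k$ and $l$ of both $\hat\beta^o$ and $u$.

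If the oracle estimator is a local minimizer both before and after the exchange, then (A.2) gives
$$
\gamma u_l\hat\beta^o_k\le(\hat\beta_k^o)^2 .
$$
By (A.8), however, $u_l=(1+o_P(1))\nu\sqrt{2\log d}$, and so $0<\hat\beta^o_k<\gamma u_l$ with probability tending to one. The two events thus have equal probability, and the probability of their intersection tends to zero. Each has probability at most $1/2+o(1)$, which proves (3.6).

*Case 2: $b_1\ge(1-o(1))\gamma\nu\sqrt{2\log d}$ and $\|b\|_2\le(1-\epsilon)\gamma\nu\sqrt{2\log(Jd^m)}$.* Suppose that the infimum in (3.6) exceeds $1/2$ along a subsequence. By (A.8), for large $n$ and every placement $\pi$, some realization $\beta^\pi$ of the oracle estimator is a local minimizer and satisfies
$$
0<\beta^\pi_{\pi(i)}\le(1+\epsilon/3)b_i,\qquad i=1,\dots,m.
$$
Fix these vectors. Each of them satisfies (A.3).

Now take $\beta^o=0$. If zero is a local minimizer, then $u\in\partial P(0)$, and so $\gamma u'\beta^\pi\le\|\beta^\pi\|_2^2$ for every $\pi$. In particular, no placement satisfies
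$$
\gamma u_{\pi(i)}>(1+\epsilon/3)b_i\quad\text{for all }i. \tag{A.9}
$$
We show that such a placement exists with probability tending to one, which is a contradiction.

Put $x_i=(1+\epsilon/2)b_i/(\gamma\nu)$, and let $\bar\Phi$ be the standard normal upper tail. For large $n$, we have $d\bar\Phi(x_i)\le1$ for all $i$. Choose $m$ disjoint blocks of size $\lfloor d/m\rfloor$ in each group. The $i$th block contains an entry of $\xi$ above $x_i$ with probability at least $d\bar\Phi(x_i)/(4m)$. Let $\alpha$ be the probability that this happens in all blocks of a given group. Then
$$
\begin{aligned}
\log(J\alpha)&\ge\log(Jd^m)-m\log(4m)-(1+o(1))\sum_ix_i^2/2\\
&\ge\bigl\{1-(1+\epsilon/2)^2(1-\epsilon)^2-o(1)\bigr\}\log(Jd^m)\longrightarrow\infty .
\end{aligned}
$$
The entries of $\xi$ are independent, so some group has this property with probability tending to one. By (A.8), it supplies a placement satisfying (A.9).

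(c) By increasing $b$, we may assume that all its entries equal $a=(1-\epsilon)\gamma\nu\sqrt{2\log(Jd)}$ for a fixed $0<\epsilon<1$. Suppose again that the infimum exceeds $1/2$ along a subsequence, and choose $\beta^\pi$ as in Case 2. For a composite penalty, $\partial P(0)=[-\lambda,\lambda]^p$ for some $\lambda\ge0$. So (A.3) gives
$$
\gamma\lambda\le\|\beta^\pi\|_2^2/\|\beta^\pi\|_1\le(1+\epsilon/3)a .
$$
When $\beta^o=0$, zero can be a local minimizer only if $\|u\|_\infty\le\lambda$. Since $\|u\|_\infty=(1+o_P(1))\nu\sqrt{2\log(Jd)}$, this has probability tending to zero, a contradiction. ∎

## References

Breheny, P. (2015). The group exponential lasso for bi-level variable selection. *Biometrics* **71** 731–740.

Breheny, P. and Huang, J. (2009). Penalized methods for bi-level variable selection. *Stat. Interface* **2** 369–380.

Cai, T. T., Zhang, A. R. and Zhou, Y. (2022). Sparse group lasso: Optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory* **68** 5975–6002.

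Carlsson, M. (2019). On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.* **183** 66–84.

Dong, H., Chen, K. and Linderoth, J. (2015). Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. arXiv:1510.06083.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications* 69–87. Gordon and Breach, New York.

El Halabi, M., Bach, F. and Cevher, V. (2018). Combinatorial penalties: Which structures are preserved by convex relaxations? In *Proceedings of AISTATS 2018*.

Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Ann. Statist.* **47** 3069–3098.

Friedman, J., Hastie, T. and Tibshirani, R. (2010). A note on the group lasso and a sparse group lasso. arXiv:1001.0736.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* **1317** 84–106.

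Huang, J., Breheny, P. and Ma, S. (2012). A selective review of group selection in high-dimensional models. *Statist. Sci.* **27** 481–499.

Huang, J., Ma, S., Xie, H. and Zhang, C.-H. (2009). A group bridge approach for variable selection. *Biometrika* **96** 339–355.

Jiang, D. and Huang, J. (2015). Concave 1-norm group selection. *Biostatistics* **16** 252–267.

Liu, J., Huang, J., Xie, Y. and Ma, S. (2013). Sparse group penalized integrative analysis of multiple cancer prognosis datasets. *Genet. Res.* **95** 68–77.

Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: Sufficient and necessary signal conditions. arXiv:2501.04551.

Liu, X., Molstad, A. J. and Chi, E. C. (2023). A convex-nonconvex strategy for grouped variable selection. *Electron. J. Stat.* **17**. arXiv:2111.15075.

Obozinski, G. and Bach, F. (2012). Convex relaxation for combinatorial penalties. arXiv:1205.1240.

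Shen, L., Suter, B. W. and Tripp, E. E. (2019). Structured sparsity promoting functions. *J. Optim. Theory Appl.* **183** 386–421.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Soubies, E., Blanc-Féraud, L. and Aubert, G. (2015). A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem. *SIAM J. Imaging Sci.* **8** 1607–1639.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38** 894–942.
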